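# Local whitening of Gaussian double Markovian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a covariance matrix and its inverse both have range $r$ on a graph. We ask whether the distribution is white noise after a local change of coordinates. On graphs of bounded treewidth, a change of range $O(r)$ suffices. On every other proper minor-closed class, such as the planar graphs, the optimal range has order $r\kappa^{1/4}$, where $\kappa$ is the condition number. All factorizations are exact and no stationarity is assumed.

## 1. Introduction

Fix $N=\{1,\dots,n\}$ and two graphs $G,H$ on $N$. The *double Markovian model* $\mathcal M(G,H)$ of Boege, Kahle, Kretschmer and Röttger [2] consists of the real positive definite matrices $\Sigma$ such that $K=\Sigma^{-1}$ vanishes on the non-edges of $G$ and $\Sigma$ vanishes on those of $H$. We measure distances in a graph $\Gamma$ on $N$, and $\Gamma^r$ is the graph joining distinct vertices at distance at most $r$. Thus $\mathcal M(G,H)\subseteq\mathcal M(\Gamma^r,\Gamma^r)$ whenever $G\cup H\subseteq\Gamma^r$.

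**Definition 1.1.** A *factor* of $\Sigma$ is a real matrix $B$, with any finite number of columns, such that $\Sigma=BB^t$. Its *range* is the largest $\Gamma$-diameter of the support of a column. The *moving average range* $\operatorname{ma}(\Sigma)$ is the least range of a factor. The *whitening range* $\operatorname{wh}(\Sigma)$ is the least range of a square factor.

### Moving averages and whitening

A factor writes a Gaussian vector as $X=B\varepsilon$ with independent standard noise $\varepsilon$. If $B$ is square, then $\varepsilon=B^tKX$. In a double Markovian model this formula is local as soon as $B$ is. Conversely, a change of coordinates that is local in both directions turns white noise into a double Markovian distribution. We ask whether this accounts for all of them.

**Question 1.2.** How large can $\operatorname{wh}(\Sigma)$ be for $\Sigma\in\mathcal M(\Gamma^r,\Gamma^r)$? Is it bounded in terms of $r$?

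The decomposition theorem [2, Theorem A] makes $\Sigma$ block-diagonal along the components of $G\cap H$, which settles the case of small components. On a path, the Cholesky factor has range $r$. See [17] for banded matrices with banded inverses and [11] for chordal patterns. That such factorizations break down in the plane is a classical difficulty of spatial statistics [18].

The closest exact results that we know are the following. For stationary lattice fields of finite range with strictly positive spectral density, Dritschel [7] gives rectangular factors of finite range. Sathe, Harper and Roy [15] construct compactly supported orthonormal bases for finite-range projections on a line, and for special projections on higher-dimensional lattices. Translation-invariant projections of rank one are treated in [10]. For non-periodic projections on $\mathbb Z^2$ with Chern number zero, Bols [3] obtains bases with exponential tails.

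In *approximate* computations, polynomials in $\Sigma$ lead to the length scale $\kappa^{1/2}$ [5], and polynomials in $\Sigma$ and $\Sigma^{-1}$ lead to $\kappa^{1/4}$ [8]. Here $\kappa=\kappa(\Sigma)=\|\Sigma\|\,\|\Sigma^{-1}\|$. We show that the latter scale is achieved by exact factors, with no logarithmic loss. The next example will show that it cannot be improved.

**Example 1.3.** Let $P$ be the adjacency matrix of the path on $\{1,\dots,L\}$ and let $\lambda\ge1$. On $\mathbb R^L\otimes\mathbb R^L\otimes\mathbb R^4$, let $a$ and $b$ act as $\lambda P$ on the first and second tensor factor, respectively. Let the quaternion units $\mathbf i,\mathbf j,\mathbf k$ act on the third by left multiplication. The matrix $q=a\mathbf i+b\mathbf j+ab\mathbf k$ commutes with $a$ and $b$, and $qq^t=q^tq=a^2+b^2+a^2b^2$. Hence
$$
\Sigma_{L,\lambda}=\begin{pmatrix}1+a^2&q\\ q^t&1+b^2\end{pmatrix}
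\quad\text{has inverse}\quad
\begin{pmatrix}1+b^2&-q\\ -q^t&1+a^2\end{pmatrix}.
$$
It is positive definite, since its Schur complement is $(1+a^2)^{-1}$. It describes eight variables at each site of an $L\times L$ grid. Both matrices couple only sites at distance at most two, and both have norm at most $10\lambda^2$.

The use of quaternions here is inspired by the non-free module of Ojanguren and Sridharan [12] and by Parimala's non-extended quadratic spaces over $\mathbb R[x,y]$ [13].

### Overview of results

Our main result answers Question 1.2 for every proper minor-closed class.

**Theorem A** (Section 3.5). *Let $\mathcal C$ be a minor-closed class that excludes some graph. For $r\ge10$ and $\kappa\ge2$, let $w(r,\kappa)$ be the supremum of $\operatorname{wh}(\Sigma)$ over all $\Gamma\in\mathcal C$ and all $\Sigma\in\mathcal M(\Gamma^r,\Gamma^r)$ with $\kappa(\Sigma)\le\kappa$.*

1. *If $\mathcal C$ has bounded treewidth, then $w(r,\kappa)=O(r)$.*
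2. *Otherwise, $w(r,\kappa)=\Theta(r\kappa^{1/4})$.*

*The constants depend only on $\mathcal C$. The same holds for $\operatorname{ma}$.*

The upper bounds use only the Assouad–Nagata dimension of $\Gamma$, recalled in Section 2.2. We first construct rectangular factors, in any dimension.

**Theorem B** (Section 3.2). *If $\Gamma$ has dimension at most $d$ with constant $\beta$, then every $\Sigma\in\mathcal M(\Gamma^r,\Gamma^r)$ satisfies $\operatorname{ma}(\Sigma)\le 280\,d\beta r\,\kappa(\Sigma)^{1/4}$.*

In dimension two, the surplus noise variables can be removed at a cost that does not depend on the condition number or on the vertex degrees.

**Theorem C** (Section 3.3). *If $\Gamma$ has dimension at most $2$ with constant $\beta$, then every $\Sigma\in\mathcal M(\Gamma^r,\Gamma^r)$ satisfies $\operatorname{wh}(\Sigma)\le200\,\beta\max\{r,\operatorname{ma}(\Sigma)\}$.*

The lower bound holds however many noise variables are allowed.

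**Theorem D** (Section 3.4). *There is an absolute constant $c>0$ with the following property. If $\Gamma$ is the $\ell\times\ell$ grid, $\ell\ge2$, $r\ge10$ and $\kappa\ge2$, then some $\Sigma\in\mathcal M(\Gamma^r,\Gamma^r)$ with $\kappa(\Sigma)\le\kappa$ has $\operatorname{ma}(\Sigma)\ge c\min\{\ell,r\kappa^{1/4}\}$.*

In particular, a field can be Markov and finitely dependent, both with range ten, although every linear representation by independent noise has a noise variable that reaches across a fixed fraction of the grid.

## 2. Preliminaries on factors and graphs

### 2.1. Two dual bases

Let $V$ be the Euclidean space with basis $X_1,\dots,X_n$ and Gram matrix $\Sigma$. The dual basis $Y_i=\sum_jK_{ij}X_j$ has Gram matrix $K$. For $S\subseteq N$, write $X_S$ and $Y_S$ for the corresponding spans, so that
$$X_S^\perp=Y_{N\setminus S}.$$
The symbol $\oplus$ always denotes an orthogonal sum. Suppose that $\Sigma\in\mathcal M(\Lambda,\Lambda)$, and let $S^+$ consist of $S$ and its neighbors in $\Lambda$. We use the following facts throughout.

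- We have $X_S\subseteq Y_{S^+}$ and $Y_S\subseteq X_{S^+}$.
- If $S'\cap S^+=\emptyset$, then $X_S\perp X_{S'}$ and $Y_S\perp Y_{S'}$.

For $b\in V$, let $bb^*$ be the operator $\xi\mapsto\langle\xi,b\rangle b$. The formula $B_{ik}=\langle X_i,b_k\rangle$ identifies factors of $\Sigma$ with families $(b_k)$ satisfying
$$\sum_kb_kb_k^*=\operatorname{id}_V.\tag{1}$$
Column $k$ is supported in $S$ if and only if $b_k\in Y_S$. Square factors correspond to orthonormal bases. Choosing such a basis in each summand gives the following.

**Lemma 2.1.** *If $V$ is an orthogonal sum of subspaces, each contained in some $Y_S$ with $\operatorname{diam}S\le s$, then $\operatorname{wh}(\Sigma)\le s$.*

### 2.2. Dimension of graphs

Diameters always refer to the distance in the whole graph $\Gamma$. The *$\Lambda$-components* of a vertex set are the components of the subgraph that it induces in $\Lambda$.

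**Definition 2.2.** Let $d,\beta\ge1$. The graph $\Gamma$ has *dimension at most $d$ with constant $\beta$* if for every integer $\rho\ge1$ there is a partition $N=N_0\cup\dots\cup N_d$ such that all $\Gamma^\rho$-components of all $N_j$ have diameter at most $\beta\rho$. We call this partition a *coloring at scale $\rho$*.

For example, boxes in $\mathbb Z^d$ have dimension at most $d$, with a constant depending only on $d$. We use the following theorem of Distel [6] and Liu [9], which strengthens results of [4].

**Theorem 2.3.** *The graphs in a proper minor-closed class have dimension at most $2$. The graphs in a class of bounded treewidth have dimension at most $1$. In both cases the constant depends only on the class.*

## 3. Factors in the models $\mathcal M(\Gamma^r,\Gamma^r)$

### 3.1. Dimension one

**Proposition 3.1.** *If $\Gamma$ has dimension at most $1$ with constant $\beta$, then $\operatorname{wh}(\Sigma)\le(\beta+2)r$ for all $\Sigma\in\mathcal M(\Gamma^r,\Gamma^r)$.*

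*Proof.* Take a coloring at scale $r$. Then $V=X_{N_0}\oplus Y_{N_1}$, and each summand splits orthogonally along $\Gamma^r$-components. Apply Lemma 2.1. ∎

### 3.2. Moving averages

A symmetric matrix has *range $\rho$* if it vanishes on the non-edges of $\Gamma^\rho$. We first factor well-conditioned matrices by inverting an averaging operator, as is done with Cesàro means for trigonometric polynomials [7].

**Lemma 3.2.** *Let $\Gamma$ have dimension at most $d$ with constant $\beta$. A symmetric matrix $E$ of range $\rho$ with spectrum in $[1,2]$ satisfies $\operatorname{ma}(E)\le33d\beta\rho$.*

*Proof.* Take a coloring at scale $17d\rho$. For $t\in\{0,\dots,8d\rho-1\}$, label each vertex by the least $j$ such that it lies within distance $t$ of $N_j$. The $\Gamma^\rho$-components of each label class have diameter at most $17d\beta\rho+2t\le33d\beta\rho$.

For symmetric $\Delta$ of range $\rho$, let $\Delta^{(t)}$ arise by setting to zero all entries between different labels. It is block-diagonal along these components, and $\|\Delta^{(t)}\|\le\|\Delta\|$. Let $\mathcal T\Delta$ be the average of $\Delta^{(t)}$ over $t$.

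Call a vertex *exposed* if some vertex within distance $\rho$ has a different label. If $i$ is exposed, then $-\rho\le t-\operatorname{dist}(i,N_j)<\rho$ for some $j<d$. This happens for at most a quarter of the values of $t$. The matrix $\Delta-\Delta^{(t)}$ is supported on exposed rows and columns, so
$$|y^t(\Delta-\Delta^{(t)})y|\le2\|\Delta\|\sum_{i\text{ exposed}}y_i^2 .$$
Averaging gives $\|\Delta-\mathcal T\Delta\|\le\frac12\|\Delta\|$. Hence $\mathcal T$ is invertible on the symmetric matrices of range $\rho$, with $\|\mathcal T^{-1}\|\le2$.

Since $\mathcal T$ fixes the identity, $E'=\mathcal T^{-1}E=\frac32+\mathcal T^{-1}(E-\frac32)$ is positive definite. Thus $E=\mathcal TE'$ is an average of positive definite block-diagonal matrices. Factor each block. ∎

The next identity reduces the general case to Lemma 3.2. Chebyshev-type polynomials and sums of squares play a similar role in finite range decompositions of the free field [1, 16].

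**Lemma 3.3.** *For every $\kappa\ge1$ there are an integer $m\le4\kappa^{1/4}$ and an identity of real Laurent polynomials*
$$t=\sum_jf_j(t)^2e_j(t)$$
*such that all exponents in $f_j$ and $e_j$ lie in $[-2m,2m]$, and $1\le e_j\le2$ on $[\kappa^{-1/2},\kappa^{1/2}]$.*

*Proof.* Put $x=(1+t)^2/t$ and $R=4\sqrt\kappa$. On the given interval, $4\le x\le R$. Let $m$ be the least odd positive integer with $m^2\ge R/2$. Define a polynomial $p$ of degree $(m-1)/2$ by
$$p(2R\sin^2\theta)=\frac{\sin m\theta}{m\sin\theta}.$$
On $[0,2R]$ we have $|p|\le1$ and $xp^2\le2R/m^2\le4$. Since $p(0)=1$ and all roots of $p$ are positive, $p\ge1$ on $(-\infty,0]$.

Let $w=(x-4)p(x)^2/4$. Then $0\le w\le1$ on $[4,R]$. Moreover, $1+w$ vanishes at $0$, is nonnegative on $[0,2R]$ and is negative for $x<0$. So $(1+w)/x$ is a polynomial of degree $m-1$ that is nonnegative on $(-\infty,2R]$. By the classical description of polynomials nonnegative on a half-line, it equals $\sigma_0+(2-x/R)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares and have degree at most $m-1$.

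Multiply the identity $1=(1+w)(1-w)^2+w(1+w-w^2)$ by $t$. Using $tx=(1+t)^2$ and $t(x-4)=(1-t)^2$, we obtain
$$t=(1+t)^2(1-w)^2\Big(\sigma_0+\big(2-\tfrac xR\big)\sigma_1\Big)+\Big(\frac{(1-t)p}{2}\Big)^2(1+w-w^2).$$
The weights $1$, $2-x/R$ and $1+w-w^2$ lie in $[1,2]$ on the given interval. The degree bounds follow from $\deg_xw=m$. ∎

*Proof of Theorem B.* Scale $\Sigma$ so that its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $\Sigma=\sum_jf_j(\Sigma)e_j(\Sigma)f_j(\Sigma)$. Because both $\Sigma$ and $\Sigma^{-1}$ have range $r$, all $f_j(\Sigma)$ and $e_j(\Sigma)$ have range $2mr$. Let $B_j$ be the factor of $e_j(\Sigma)$ from Lemma 3.2. The matrices $f_j(\Sigma)B_j$, placed side by side, form a factor of $\Sigma$. Its range is at most $66d\beta mr+4mr\le280d\beta r\kappa^{1/4}$. ∎

### 3.3. The whitening theorem

Proposition 3.1 fails for a checkerboard coloring because squares of the same color touch at corners. The next lemma repairs a corner. It provides a subspace that splits both into a lower and an upper part, and into a left and a right part modulo a short wall.

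Assume that $\Sigma\in\mathcal M(\Lambda,\Lambda)$ and that (1) holds with
$$b_k\in X_{Q_k}\cap Y_{Q_k}\quad\text{for nonempty cliques }Q_k\text{ of }\Lambda.\tag{2}$$
Let $u,v\colon N\to\mathbb Z$ change by at most one along each edge of $\Lambda$.

**Lemma 3.4.** *Let $S$ be a union of $\Lambda$-components of $\{|u|\le1,\ |v|\le4\}$, and put $M=S\cap\{u=0,\ |v|\le2\}$. Let $U=U_-\oplus U_+\subseteq X_S^\perp$ with $\dim U_\pm\ge|S|$. Then there is a subspace*
$$Z=Z^\downarrow\oplus Z^\uparrow=X_M+Z_-+Z_+$$
*of $V$ such that*
$$Z^\downarrow\subseteq X_{S\cap\{v\le1\}}\oplus U,\qquad Z^\uparrow\subseteq X_{S\cap\{v\ge-1\}}\oplus U,\qquad Z_\pm\subseteq X_{S\cap\{u=\pm1\}}\oplus U_\pm .$$

*Proof.* **Step 1: three operators.** Split (1) as $\operatorname{id}=\varphi_-+\varphi_0+\varphi_+$, according to whether $u$ is negative on $Q_k$, vanishes somewhere on $Q_k$, or is positive on $Q_k$. These operators are positive semidefinite. By (2), each maps $X_i$ into $X_{\{i\}^+}$. Moreover,
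$$\operatorname{im}\varphi_-\subseteq X_{\{u<0\}},\qquad\varphi_-X_i=0\ \text{ if }u(i)\ge0,\tag{3}$$
and symmetrically for $\varphi_+$. In particular $\varphi_-\varphi_+=\varphi_+\varphi_-=0$.

Let $T=\{|u|\le1\}$. The image of $\varphi_0$ lies in $X_T$, and $\varphi_\pm X_i=X_i-\varphi_0X_i$ if $u(i)=\pm1$. So all three operators preserve $X_T$. Let $A_-,A_0,A_+$ be their matrices in the basis $(X_i)_{i\in T}$.

Each matrix $\Sigma_TA_\bullet=(\langle X_i,\varphi_\bullet X_j\rangle)_{i,j\in T}$ is a sum of positive semidefinite matrices supported on cliques. Expanding the $b_k$ that occur in $\varphi_0$ in the basis $(X_i)$ also gives $A_0=C\Sigma_T$, where $C$ is symmetric and vanishes on the non-edges of $\Lambda$.

**Step 2: unrolling the strip.** The set $T$ may connect the top of $S$ to its bottom, so we pass to a cyclic cover. Define $h\colon T\to\mathbb Z/10$ by $h=v$ on $S$ and $h=5$ on $T\setminus S$. By the assumption on $S$, the value of $h$ changes by at most one along edges. Let
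$$\tilde T=\{(i,t)\in T\times\mathbb Z: t\equiv h(i)\bmod 10\},$$
and call $t$ the *height* of $(i,t)$.

A matrix on $T$ that vanishes on non-edges lifts to $\tilde T$. The lifted entry at $((i,t),(j,t'))$ is the $ij$-entry if $|t-t'|\le1$, and zero otherwise. If a product of two such matrices is a third one, the same holds for their lifts, since $-2,\dots,2$ are distinct modulo $10$. A clique meets at most two consecutive residues, so positive semidefinite matrices supported on cliques have positive semidefinite lifts.

Therefore the three matrices $\tilde\Sigma_T\tilde A_\bullet$ are positive semidefinite, as is their sum $\tilde\Sigma_T$. Let $\tilde V$ be the Hilbert space generated by vectors $\tilde X_\alpha$, $\alpha\in\tilde T$, with Gram matrix $\tilde\Sigma_T$. The $\tilde A_\bullet$ define positive semidefinite contractions of $\tilde V$, again denoted $\varphi_\bullet$. They sum to the identity and satisfy $\varphi_-\varphi_+=0$, so they commute.

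The vectors of heights $-4,\dots,4$ have Gram matrix $\Sigma_S$. We identify their span with $X_S$. On heights $-3,\dots,3$, the new and old operators agree.

**Step 3: innovations.** Let $\tilde V_t$ be the closed span of the vectors of height at most $t$. Let $I_t$ be the orthogonal complement of $\tilde V_{t-1}$ in $\tilde V_t$. Its dimension is at most the number of indices of height $t$. We claim:

- (a) If $\alpha$ has height $t$, then $\tilde X_\alpha\in I_{t-1}\oplus I_t$.
- (b) $\varphi_\pm I_t\subseteq I_{t-1}\oplus I_t\oplus I_{t+1}$.
- (c) $\varphi_0I_t$ lies in the span of the $\tilde X_\alpha$ of heights $t-1,\dots,t+2$.

Claim (a) holds because $\tilde X_\alpha\perp\tilde V_{t-2}$. Claim (b) holds because $\varphi_\pm$ is self-adjoint and maps each $\tilde V_t$ into $\tilde V_{t+1}$. For (c), let $e\in I_t$. By (a), $\langle e,\tilde X_\gamma\rangle=0$ unless $\gamma$ has height $t$ or $t+1$. Now
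$$\varphi_0e=\sum_{\alpha,\gamma}\tilde C_{\alpha\gamma}\langle e,\tilde X_\gamma\rangle\tilde X_\alpha,$$
because $\tilde A_0=\tilde C\tilde\Sigma_T$ shows that both sides have the same inner product with every generator of $\tilde V$. This proves (c).

Put $I=I_{-1}\oplus I_0$ and
$$\tilde Z=X_{S\cap\{|v|\le2\}}+\varphi_-I+\varphi_+I .$$
By (c), the first summand contains $\varphi_0I$. Hence $I\subseteq\tilde Z$. By (a) and (b), $\tilde Z$ is spanned by vectors each of which lies in $I_{-3}\oplus I_{-2}\oplus I$ or in $I\oplus I_1\oplus I_2$. Subtracting their components in $I$ shows that
$$\tilde Z=\tilde Z^\downarrow\oplus\tilde Z^\uparrow,\qquad\tilde Z^\downarrow\subseteq I_{-3}\oplus I_{-2}\oplus I_{-1},\qquad\tilde Z^\uparrow\subseteq I_0\oplus I_1\oplus I_2 .$$
In particular $\dim\tilde Z\le|S|$. By (c), $\varphi_0$ maps these two summands into $X_{S\cap\{v\le1\}}$ and $X_{S\cap\{v\ge-1\}}$, respectively.

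**Step 4: back to $V$.** Since $\varphi_-\varphi_+=0$,
$$\operatorname{id}=\varphi_0^2+\varphi_-(2-\varphi_-)+\varphi_+(2-\varphi_+).$$
As $\dim U_\pm\ge\dim\tilde Z$, there are linear maps $\psi_\pm\colon\tilde Z\to U_\pm$ with $\|\psi_\pm\xi\|^2=\langle\varphi_\pm(2-\varphi_\pm)\xi,\xi\rangle$. Then
$$\Phi=\varphi_0+\psi_-+\psi_+\colon\tilde Z\to X_S\oplus U_-\oplus U_+\subseteq V$$
is an isometry. Let $Z,Z^\downarrow,Z^\uparrow$ be the images of $\tilde Z,\tilde Z^\downarrow,\tilde Z^\uparrow$. This gives the first decomposition.

For the second, note that $\Phi$ fixes $X_M$ pointwise, by (3). Put
$$Z_\pm=\Phi\big(X_{S\cap\{u=\pm1,\,|v|\le2\}}+\varphi_\pm I\big).$$
Then $Z=X_M+Z_-+Z_+$. The space whose image is $Z_-$ is annihilated by $\varphi_+$, hence by $\psi_+$. On its generators we have $\varphi_0X_i=X_i-\varphi_-X_i$ and $\varphi_0\varphi_-e=\varphi_-\varphi_0e$, where $\varphi_0e\in X_{S\cap\{|v|\le2\}}$. By (3), both vectors lie in $X_{S\cap\{u=-1\}}$. The argument for $Z_+$ is symmetric. ∎

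*Proof of Theorem C.* Let $s=\max\{r,\operatorname{ma}(\Sigma)\}$ and $\Lambda=\Gamma^{3s}$. Take a factor of range at most $s$ without zero columns. Then (2) holds, with $Q_k$ the $r$-neighborhood of the support of column $k$. In this proof, adjacency and components refer to $\Lambda$.

Take a coloring $N_0,N_1,N_2$ of $\Gamma$ at scale $93s$, and define
$$v=\min\{\operatorname{dist}_\Lambda(\cdot,N_0),20\}-10,\qquad u=\min\{\operatorname{dist}_\Lambda(\cdot,N_1),20\}.$$
Each of the three sets $\{v\le5\}$, $\{u\le12\}$ and $N_2$ lies within $\Lambda$-distance $15$ of one color class. Their components therefore have diameter at most $93\beta s+90s$.

**Step 1: corners.** Call a component $D$ of $\{2\le u\le12,\ |v|\le5\}$ a *corner*. It lies in one component of each of the three sets above. It contains three pairwise non-adjacent, possibly empty blocks
$$D\cap\{|u-c|\le1,\ |v|\le4\},\qquad c\in\{3,7,11\}.$$
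Let $S_D$ be a block of least cardinality and $c_D$ its value of $c$. Call the other two blocks *spare*, and let $U_{D,-}$ and $U_{D,+}$ be the spans of their vectors $X_i$. Apply Lemma 3.4 to $S_D$ with the functions $u-c_D$ and $v$. This yields a set $M_D$ and spaces $Z_D^\downarrow,Z_D^\uparrow,Z_{D,\pm}\subseteq X_D$.

The sets $M_D$ and the following four sets partition $N$:
$$\begin{aligned}
F^\downarrow&=\{v\le-6\}\cup\textstyle\bigcup_D\big(D\cap\{u=c_D,\ v\le-3\}\big),\\
F^\uparrow&=\{v\ge6,\ 2\le u\le12\}\cup\textstyle\bigcup_D\big(D\cap\{u=c_D,\ v\ge3\}\big),\\
R_-&=\{v\ge-5,\ u\le1\}\cup\textstyle\bigcup_D\big(D\cap\{u<c_D\}\big),\\
R_+&=\{v\ge-5,\ u\ge13\}\cup\textstyle\bigcup_D\big(D\cap\{u>c_D\}\big).
\end{aligned}$$
We have $F^\downarrow\subseteq\{v\le5\}$, $R_-\subseteq\{u\le12\}$ and $F^\uparrow,R_+\subseteq N_2$. No edge joins $R_-$ to $R_+$.

Put $F=F^\downarrow\cup F^\uparrow\cup\bigcup_DM_D$, and let $O$ be the union of all spare blocks. Then $O$ is disjoint from and non-adjacent to $F$ and all $S_D$.

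**Step 2: lower and upper pieces.** For components $\Omega$ of $\{v\le5\}$ and $\Omega'$ of $N_2$, consider the spaces
$$X_{F^\downarrow\cap\Omega}+\sum_{D\subseteq\Omega}Z_D^\downarrow\ \subseteq X_\Omega,\qquad X_{F^\uparrow\cap\Omega'}+\sum_{D\subseteq\Omega'}Z_D^\uparrow\ \subseteq X_{\Omega'}.\tag{4}$$
These are pairwise orthogonal. For two spaces of the same kind, this holds because distinct components are non-adjacent. For spaces of different kinds, note that $v\le-3$ on $F^\downarrow$, that $v\ge3$ on $F^\uparrow$, and that $X_O\perp X_F$. Together with Lemma 3.4, this gives
$$X_{F^\downarrow}\perp X_{F^\uparrow},\qquad Z_D^\downarrow\perp X_{F^\uparrow},\qquad Z_D^\uparrow\perp X_{F^\downarrow},\qquad Z_D^\downarrow\perp Z_D^\uparrow .$$
Finally, distinct corners are non-adjacent.

By the second decomposition in Lemma 3.4, the sum of the spaces (4) is
$$W=X_F+\sum_D(Z_{D,-}+Z_{D,+}).$$

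**Step 3: left and right pieces.** We have $X_F^\perp=X_O\oplus Y_{N\setminus(F\cup O)}$. This is the orthogonal sum of the spaces
$$Y_{(R_-\cap\Omega)\setminus O}\oplus\bigoplus_{D\subseteq\Omega}U_{D,-},\qquad Y_{(R_+\cap\Omega')\setminus O}\oplus\bigoplus_{D\subseteq\Omega'}U_{D,+},\tag{5}$$
where now $\Omega$ runs through the components of $\{u\le12\}$ and $\Omega'$ through those of $N_2$.

Since $Z_{D,\pm}\subseteq X_{S_D\cap R_\pm}\oplus U_{D,\pm}$, each $Z_{D,\pm}$ is orthogonal to all but at most one of the spaces (5). Consequently $W^\perp$ is the orthogonal sum of its intersections with these spaces.

These intersections and the spaces (4) decompose $V$ orthogonally. Each piece lies in $Y_{\Omega^+}$ for a component $\Omega$ of one of our three sets, and $\operatorname{diam}\Omega^+\le93\beta s+96s\le200\beta s$. Lemma 2.1 finishes the proof. ∎

### 3.4. The lower bound

We return to Example 1.3. Its two halves are uncorrelated at one frequency and almost perfectly correlated at three nearby frequencies. A factor of short range cannot reproduce this.

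**Proposition 3.5.** *There is an absolute constant $\eta\in(0,1)$ with the following property. Let $s\ge1$ be an integer, $\lambda=s/\eta^2$ and $L\ge s/\eta^3$. Then every factor of $\Sigma_{L,\lambda}$ has a column whose support contains two sites that differ by more than $s$ in some coordinate.*

*Proof.* Let $\eta$ be small. All implicit constants below are absolute. Suppose that $B=\binom{B_1}{B_2}$ is a factor with no such column. Discard zero columns, and assign to each column a site $(p_1,p_2)$ of its support. We work over $\mathbb C$.

The functions $\gamma(x)=(1+x^2)^{-1/2}$ and $\sigma(x)=x\gamma(x)$ are bounded by one and $1$-Lipschitz. The maps $J_1=B_1^t\gamma(a)$ and $J_2=B_2^t\gamma(b)$ are isometries, and
$$J_1^*J_2=\gamma(a)\,q\,\gamma(b)=\sigma(a)\gamma(b)\,\mathbf i+\gamma(a)\sigma(b)\,\mathbf j+\sigma(a)\sigma(b)\,\mathbf k.\tag{6}$$

Let $\theta=\eta/s$. For $\nu=1,2$, let $D_\nu$ be multiplication by $e^{-\mathrm i\theta p_\nu}$, on both the domain and the target of these isometries. The operator $\gamma(a)$ does not change $p_2$, so $J_1$ changes $p_2$ by at most $s$. Thus $\tau\mapsto e^{-\mathrm i\tau p_2}J_1e^{\mathrm i\tau p_2}$ is a trigonometric polynomial of degree at most $s$ whose values have norm one. By Bernstein's inequality, its derivative has norm at most $s$. The same applies to $J_2$ and $p_1$. Therefore
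$$\|D_2J_1-J_1D_2\|\le\eta,\qquad\|D_1J_2-J_2D_1\|\le\eta.\tag{7}$$

Let $\omega=\pi/(L+1)$ and $g_\alpha(p)=e^{\mathrm i\alpha p}\sin\omega p$. For all $1\le p\le L$,
$$(Pg_\alpha)(p)=2e^{\mathrm i\alpha p}(\cos\alpha\cos\omega\sin\omega p+\mathrm i\sin\alpha\sin\omega\cos\omega p).$$
Hence $\|Pg_\alpha-2\cos\alpha\,g_\alpha\|=O(1/L)\|g_\alpha\|$.

Let $f$ be the unit vector proportional to $g_{\pi/2}\otimes g_{\pi/2}$, and let $\mu=2\lambda\sin\theta\ge1/\eta$. Since $\lambda/L\le\eta$, the vectors
$$f,\qquad f_1=D_1f,\qquad f_2=D_2f,\qquad f_{12}=D_1D_2f$$
are joint eigenvectors of $(a,b)$ up to errors $O(\eta)$. Their eigenvalues are $(0,0)$, $(\mu,0)$, $(0,\mu)$ and $(\mu,\mu)$. By the spectral theorem, applying a $1$-Lipschitz function to $a$ or $b$ does not increase these errors.

We have $\gamma(\mu)=O(\eta)$ and $\sigma(\mu)=1+O(\eta)$. So on these four vectors, tensored with any unit vector $y\in\mathbb R^4$, the operator (6) acts as $0,\mathbf i,\mathbf j,\mathbf k$, respectively, up to errors $O(\eta)$.

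Write $\approx$ for equality up to $O(\sqrt\eta)$. Two unit vectors with inner product $1+O(\eta)$ are equal in this sense. Thus
$$J_2(f_1\otimes y)\approx J_1(f_1\otimes\mathbf iy),\quad J_2(f_2\otimes y)\approx J_1(f_2\otimes\mathbf jy),\quad J_2(f_{12}\otimes y)\approx J_1(f_{12}\otimes\mathbf ky).$$
Put $y'=\mathbf k^{-1}\mathbf iy$. Alternating these relations with (7) gives
$$\begin{aligned}
D_1D_2J_2(f\otimes y)&\approx D_2J_2(f_1\otimes y)\approx D_2J_1(f_1\otimes\mathbf iy)\approx J_1(f_{12}\otimes\mathbf iy)\\
&\approx J_2(f_{12}\otimes y')\approx D_1J_2(f_2\otimes y')\approx D_1J_1(f_2\otimes\mathbf jy')\\
&\approx D_1D_2J_1(f\otimes\mathbf jy').
\end{aligned}$$
So the unit vectors $J_2(f\otimes y)$ and $J_1(f\otimes\mathbf jy')$ are at distance $O(\sqrt\eta)$. But their inner product is $O(\eta)$, because $\|J_1^*J_2(f\otimes y)\|=O(\eta)$. This is impossible for small $\eta$. ∎

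*Proof of Theorem D.* Put $g=\lfloor r/10\rfloor$. Let $s$ be the largest positive integer such that $\lambda=s/\eta^2$ and $L=\lceil s/\eta^3\rceil$ satisfy
$$100\lambda^4\le\kappa,\qquad g(3L+2)\le\ell.$$
Choose distinct $\delta_1,\dots,\delta_8\in\{0,1,2\}^2$. Place the eight variables of $\Sigma_{L,\lambda}$ at site $p$ on the vertices $g(3p+\delta_j)$. Place independent standard variables on all other vertices.

The resulting matrix $\Sigma$ and its inverse have range $10g\le r$ and norm at most $10\lambda^2$. So $\kappa(\Sigma)\le\kappa$. Deleting rows turns a factor of $\Sigma$ into a factor of $\Sigma_{L,\lambda}$, and Proposition 3.5 gives $\operatorname{ma}(\Sigma)>gs$. By maximality of $s$, this is at least a constant times $\min\{\ell,r\kappa^{1/4}\}$.

If no such $s$ exists, then $\min\{\ell,r\kappa^{1/4}\}=O(\min\{\ell-1,r\})$. In that case modify the identity matrix by putting the entry $1/3$ on one pair of vertices at distance $\min\{\ell-1,r\}$. This matrix has condition number two, and every factor has a column whose support contains that pair. ∎

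### 3.5. Classification of minor-closed classes

*Proof of Theorem A.* Clearly $\operatorname{ma}\le\operatorname{wh}$. Part (1) follows from Theorem 2.3 and Proposition 3.1. The upper bound in (2) follows from Theorems 2.3, B and C. By the grid minor theorem [14], a minor-closed class of unbounded treewidth contains all square grids. Theorem D then gives the lower bound. ∎

## 4. Examples and questions

**Example 4.1.** Let $\Gamma$ be the $\ell\times\ell$ grid with $\ell\ge2$, and let $r\ge10$ and $\kappa\ge2$. The largest whitening range in $\mathcal M(\Gamma^r,\Gamma^r)$ at condition number at most $\kappa$ is $\Theta(\min\{\ell,r\kappa^{1/4}\})$. Every such distribution can be written as $X=B\varepsilon$, where both $B$ and $B^{-1}=B^tK$ have $O(nr^2\sqrt\kappa)$ nonzero entries.

For each fixed $d\ge2$, the largest moving average range on boxes in $\mathbb Z^d$ also has order $r\kappa^{1/4}$. This follows from Theorem B and from Theorem D applied to a face of the box.

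The next example shows that the zeros of the inverse are responsible both for Proposition 3.1 and for the exponent $1/4$.

**Example 4.2.** Let $\Gamma$ be the $n$-cycle, and let $A$ be its adjacency matrix with the sign of one edge reversed. The largest eigenvalue of $A$ is $2\cos(\pi/n)$. Hence $\Sigma=(1+\cos(\pi/n))\mathbb 1-A$ is positive definite, has range one, and has condition number $O(n^2)$.

A factor of range less than $n/4$ would lift to the infinite path covering $\Gamma$, making the lift of $\Sigma$ positive semidefinite. But after changes of sign, the lift of $A$ is the adjacency operator of that path, whose spectrum contains $2$. Thus $\operatorname{ma}(\Sigma)\ge n/4$. This is at least a constant times $\kappa(\Sigma)^{1/2}$, although $\Gamma$ has treewidth two.

Our upper bounds depend on the dimension of the graph, and our lower bound needs $r\ge10$. We do not know whether these restrictions are necessary.

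**Question 4.3.** Is $\operatorname{ma}(\Sigma)$ bounded in terms of $\kappa(\Sigma)$ alone, over all graphs $\Gamma$ and all $\Sigma\in\mathcal M(\Gamma,\Gamma)$?

**Question 4.4.** Is $\operatorname{wh}(\Sigma)$ bounded by an absolute constant for $\Sigma\in\mathcal M(\Gamma,\Gamma)$ when $\Gamma$ is planar?
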